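# Selecting Features in Interconnected Communities without a Sparsity Assumption: A Fourth-Root Law for False Discovery Rate Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression models with an interconnected community structure are used to select omics features associated with an exposure. In these models ordinary and generalized least squares coincide, so the structure affects Wald tests only through their standard errors. Subtracting an estimated community effect can remove most of the noise, but it fails when most features in a community respond to the exposure. We determine how much of this gain is available to procedures that control the false discovery rate for every coefficient vector. Suppose that $N$ of $R$ features are associated with the exposure, form at most a third of any community, and have at most a fraction $1/k$ of their number in any one community. The smallest squared effect that permits selection is then of order

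$$\sigma^2\log(eR/N)+\tau^2k^{-1/2}+\varrho\tau^2 ,$$

where $\sigma^2$, $\tau^2$ and $\varrho\tau^2$ bound the feature-specific variances, community variances and between-community covariances. The last two terms are the price of remaining valid without sparsity. A step-up procedure attains this rate with unknown covariance, and it is valid in finite samples with a single residual degree of freedom. When the middle term dominates, we also obtain the exact limiting minimax risk.

## 1 Introduction

High-throughput measurements often form communities of strongly correlated features, and the communities are themselves correlated. Yang et al. (2024) built this pattern into the multivariate autoregressive regression model with uniform-block dependence (MAUD), with the aim of selecting features more accurately. Their Theorem 1 shows that the resulting coefficient estimator is ordinary least squares. Each Wald statistic therefore still carries all the noise that its community shares. We ask how much the community structure can improve selection, over all procedures that control the false discovery rate (FDR) throughout the model.

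Existing methods fall into two classes. The first keeps the marginal statistics and calibrates their thresholds (Benjamini and Yekutieli, 2001; Fithian and Lei, 2022). These methods are valid for every mean vector. The second estimates and subtracts the shared noise (Leek and Storey, 2008; Fan et al., 2012; Wang et al., 2017). Its guarantees are asymptotic and restrict the signals. Among recent contributions, Ghosh and Chakrabarti (2026) prove Bayes optimality under sparsity, and Harada (2026) replaces sparsity by diverging signals and a localization condition.

Known limits do not say how far the two classes can be reconciled. Li and Fithian (2021) bound the power of knockoff methods only. Kotekal and Gao (2021) find minimax rates under group effects for testing the global null. The closest work is Roquain and Verzelen (2022). For one population with an unknown null distribution, they show that FDR control in dense configurations costs power in sparse ones.

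The obstacle is that each community can be read in two ways. If a minority of its features lie above the rest, either the minority have positive effects or the majority have negative effects. Contrasts within the community cannot decide between these readings. The FDR, however, tolerates a few misread communities. It is enough to certify that most are read correctly, and evidence for this can be pooled across communities.

We make three contributions. First, we give a procedure that performs this check and controls the FDR for all coefficients and all uniform-block covariance matrices. Second, we find the minimax effect size up to constants, as a function of the number, size, variance and interconnection of the communities. Third, we compute the exact limiting risk when the pooled check is the bottleneck. To our knowledge, the dependence of valid selection on the number of communities has not been determined before.

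Several ingredients are borrowed. Confronting a procedure with two explanations of the same data follows Roquain and Verzelen (2022). Fourth-root rates are classical for chi-squared detection and honest confidence balls (Li, 1989; Ingster and Suslina, 2003). We use the self-consistency argument of Blanchard and Roquain (2008) in its e-value form (Wang and Ramdas, 2022). Our check builds on confidence intervals from one normal observation (Wall et al., 2001).

Section 2 presents the procedure and the main theorems. Section 3 compares the rate with those of existing approaches and examines the role of interconnection. Section 4 considers the metabolomics study that motivated the MAUD, and Section 5 gives a discussion. All proofs are in the Supplementary Material.

## 2 Methodology

### 2.1 A regression model with interconnected communities

Let $\mathbf y_i\sim N(\mathfrak B\mathbf x_i,\Sigma)$, $i=1,\dots,n$, be independent vectors of $R$ features, with $\mathbf x_i\in\mathbb R^p$. Feature $r$ belongs to community $g(r)\in\{1,\dots,G\}$, and community $g$ is a set $\mathcal C_g$ of $L_g$ features. The positive definite matrix $\Sigma$ is *uniform-block*:

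$$\Sigma_{rr'}=\sigma_{g(r)}^2\,1\{r=r'\}+b_{g(r)g(r')} .$$

Write $\mathbf A=\operatorname{diag}(\sigma_g^2)$ and $\mathbf B=(b_{gg'})$. The MAUD covariance $(\mathbf I-\Upsilon)^{-2}$, where $\Upsilon$ is uniform-block with zero diagonal, has this form.

**Condition 1.** The communities are known, each $L_g\ge2$, the design matrix $\mathbf X$ has rank $p$, and $\nu=n-p\ge1$.

Let the exposure be the last covariate. Divide its true and least-squares coefficient vectors by $[(\mathbf X^\top\mathbf X)^{-1}]_{pp}^{1/2}$, and call the results $\mu$ and $Z$. Thus $\mu_r^2$ typically grows in proportion to $n$. Projecting the data on an orthonormal basis of the residual space gives $\nu$ further vectors, and

$$Z\sim N(\mu,\Sigma),\qquad Z^{(1)},\dots,Z^{(\nu)}\sim N(0,\Sigma)$$

are independent.

Let $S=\{r:\mu_r\ne0\}$. A possibly randomized rejection set $\mathcal R$ has

$$\mathrm{FDP}=\frac{|\mathcal R\setminus S|}{\max(|\mathcal R|,1)},\qquad \mathrm{FNP}=\frac{|S\setminus\mathcal R|}{\max(|S|,1)},$$

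with expectations FDR and FNR. For $\alpha\in(0,1)$, a procedure is *$\alpha$-valid* if $\mathrm{FDR}\le\alpha$ for every $\mathfrak B$ and every positive definite uniform-block $\Sigma$.

We use the standard decomposition of block covariance matrices (see Archakov and Hansen, 2024). Write $Z_r-\mu_r=\theta_{g(r)}+u_r$, where $\theta_g$ is the average of $Z-\mu$ over $\mathcal C_g$. Then

$$\theta\sim N(0,\mathbf V),\qquad \mathbf V=\mathbf B+\operatorname{diag}(\sigma_g^2/L_g).$$

The vectors $(u_r)_{r\in\mathcal C_g}$ have covariance $\sigma_g^2(\mathbf I-\mathbf 1\mathbf 1^\top/L_g)$ and are independent of each other and of $\theta$. Each $Z^{(j)}$ splits in the same way into observable parts $\theta^{(j)}$ and $u^{(j)}$.

### 2.2 Selecting features by centering and checking

Let $m_g$ be the median of $Z$ over $\mathcal C_g$, and put

$$D_r=Z_r-m_{g(r)},\qquad \hat\sigma_g^2=\frac1{\nu(L_g-1)}\sum_{j=1}^{\nu}\sum_{r\in\mathcal C_g}\big(u_r^{(j)}\big)^2 .$$

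The unobserved *centering error* $h_g=m_g-\theta_g$ is the median of $\mu+u$ over $\mathcal C_g$. Hence $D$, $\hat\sigma$ and $h$ are measurable with respect to the $\sigma$-field $\mathcal F$ generated by $u,u^{(1)},\dots,u^{(\nu)}$, and

$$D_r=\mu_r+u_r-h_{g(r)},\qquad m\mid\mathcal F\sim N(h,\mathbf V).\tag{1}$$

The medians are therefore a fresh Gaussian measurement of their own errors, even after $D$ has been inspected.

For $r\in\mathcal C_g$, define

$$\zeta_r=|u_r|+\Big(\frac6{L_g}\sum_{r'\in\mathcal C_g}u_{r'}^2\Big)^{1/2}.$$

The law of $\zeta_r/\hat\sigma_g$ is continuous and depends only on $(L_g,\nu)$. Let $q_g(x)$ be its upper $x$-quantile, and set $t_r(j)=\hat\sigma_g\,q_g\big(\{\alpha j/(3R)\}^3\big)$. Let $\kappa\in(0,1)$ solve $\kappa\{1+\log(1/\kappa)\}=\alpha/4$. The *centered and checked step-up* (CCS) procedure has three steps.

***Screening.*** Let $M$ be the largest $j\in\{1,\dots,R\}$ such that at least $j$ features satisfy $|D_r|\ge t_r(j)$. Put $\mathcal K=\{r:|D_r|\ge t_r(M)\}$.

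***Checking.*** With $w_g=|\mathcal K\cap\mathcal C_g|/M$, compute

$$U=\sum_gw_g\big\{m_g^2-(\theta_g^{(1)})^2\big\},\qquad \eta(j)=\Big(\frac{4M|U|}{\alpha\kappa j}\Big)^{1/2}.$$

***Selection.*** Find the largest $j\ge1$ such that at least $j$ features in $\mathcal K$ satisfy $|D_r|\ge t_r(j)+\eta(j)$, and reject those features.

If either search finds no $j$, nothing is rejected. The thresholds decrease in $j$, so each search returns exactly $j$ features. In particular, $|\mathcal K|=M$.

**Theorem 1 (Finite-sample validity).** *Under Condition 1, the CCS procedure is $\alpha$-valid.*

Thus $n=p+1$ suffices for validity, however many communities there are.

### 2.3 Determining the smallest selectable effect

**Condition 2.** All communities have size $L$. The integers $k$ and $s$ satisfy $1\le k\le G$ and $1\le s\le L/3$.

Put $N=ks$ and $\Lambda=\log(eR/N)$. We measure power over two classes.

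- $\mathcal M(\delta)$ consists of the vectors $\mu$ with exactly $N$ nonzero entries, each at least $\delta$ in absolute value, and at most $s$ of them in any community.
- $\mathcal S$ consists of the uniform-block matrices with $0<\sigma_g\le\sigma$, $\mathbf B\succeq0$, $b_{gg}\le\tau^2$ and $|b_{gg'}|\le\varrho\tau^2$ for $g\ne g'$, where $0\le\varrho\le1$.

Define

$$\mathfrak R_\alpha(\delta)=\inf_{\alpha\text{-valid}}\ \sup_{\mu\in\mathcal M(\delta),\,\Sigma\in\mathcal S}(\mathrm{FDR}+\mathrm{FNR}),\qquad \psi^2=\sigma^2\Lambda+\frac{\tau^2}{\sqrt k}+\varrho\tau^2 .$$

The supremum also runs over the coefficients of the other covariates. The risk $\mathrm{FDR}+\mathrm{FNR}$ is standard (Abraham et al., 2024). The additional requirement here is validity outside the class on which power is measured.

**Condition 3.** $\nu(L-1)\ge\Lambda$.

**Theorem 2 (Minimax effect size).** *Suppose Conditions 1–2 hold. For $\alpha,\varepsilon\in(0,1)$ there are $c_0,C_0>0$, depending only on $(\alpha,\varepsilon)$, with the following properties.*

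*(i) If $\delta\le c_0\psi$, then $\mathfrak R_\alpha(\delta)\ge1-\alpha-\varepsilon$. This remains true for procedures that are told $\Sigma$.*

*(ii) If Condition 3 holds and $\delta\ge C_0\psi$, then $\mathfrak R_\alpha(\delta)\le\varepsilon$. This is achieved by the CCS procedure at level $\min(\alpha,\varepsilon/3)$, which uses none of $\delta,\sigma,\tau,\varrho,k,s$.*

For unconnected communities, the shared noise effectively shrinks from $\tau$ to $\tau k^{-1/4}$. No valid procedure reduces it further, even as $L\to\infty$ and $\sigma\to0$.

The lower bound holds within the MAUD itself. For each covariance matrix used in its proof, $\Sigma^{-1/2}$ is uniform-block with a constant diagonal entry $\omega^{-1/2}$. Taking $\Upsilon=\mathbf I-\omega^{1/2}\Sigma^{-1/2}$ gives $\Sigma=\omega(\mathbf I-\Upsilon)^{-2}$, which is the MAUD after a common change of unit.

### 2.4 Computing the exact limiting risk

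Let $\Phi$ be the standard normal distribution function. For $c>0$, put

$$t_\alpha(c)=\min_{\alpha<f<1}\Big\{\Phi^{-1}\Big(\frac\alpha f\Big)+\frac{cf}{1-f}\Big\}.$$

**Theorem 3 (Exact limit).** *Consider a sequence of problems satisfying Conditions 1–3, with $k\to\infty$, $\nu\to\infty$ and $\sigma^2\Lambda+\varrho\tau^2=o(\tau^2/\sqrt k)$. If $\delta^2=c\,\tau^2\sqrt{2/k}$ for a fixed $c>0$, then*

$$\mathfrak R_\alpha(\delta)\longrightarrow1-\Phi\{t_\alpha(c)\}.$$

*The limit is the same for procedures that are told $\Sigma$.*

Here $\nu$ may grow arbitrarily slowly relative to $G$, subject to Condition 3.

In the formula, $f$ is the fraction of communities that are misread. A valid procedure may accept such a configuration with probability $\alpha/f$. To conceal the errors, the other communities are shifted in the opposite direction, so that the errors have mean zero. Their variance is then at least $\delta^2f/(1-f)$, by Cantelli's inequality. A quadratic statistic sees this variance as a standardized shift of $cf/(1-f)$.

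For $\alpha=0.05$, the limiting risk is $0.5$ at $c\approx2.7$ and $0.2$ at $c\approx7.7$.

## 3 Comparison Studies

### 3.1 Wald tests and unchecked centering

Suppose that $b_{gg}=\tau^2$ and the true standard errors are available. The Benjamini–Hochberg and Benjamini–Yekutieli procedures reject only features whose Wald p-value is at most $\alpha$. For effects of size $\delta=o(\tau)$, they therefore have $\mathrm{FNR}\ge1-\alpha-o(1)$. Throughout the range $\psi\ll\delta\ll\tau$ they fail, while the CCS procedure succeeds.

At the other extreme, an analyst may simply assume that the signals are a minority.

**Corollary 1 (The price of validity).** *Suppose Conditions 1–3 hold. If every community contains at most $L/3$ signals, rejecting the screening set $\mathcal K$ gives $\mathrm{FDR}\le\alpha/2$. Its FNR tends to zero uniformly over $\mathcal M(\delta)\times\mathcal S$ whenever $\delta^2/(\sigma^2\Lambda)\to\infty$.*

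Hence, when $\sigma^2\Lambda\ll\delta^2\ll\psi^2$, the signals stand out clearly in the centered data, but no valid procedure can report them reliably.

### 3.2 The role of interconnection

The term $\varrho\tau^2$ comes from the following bound.

**Proposition 1 (A common shift).** *Suppose Condition 1 holds and $\mu$ equals $\delta>0$ on a nonempty set and zero elsewhere. Every $\alpha$-valid procedure satisfies*

$$\mathrm{FDR}+\mathrm{FNR}\ge1-\Phi\big\{\Phi^{-1}(\alpha)+\delta(\mathbf 1^\top\mathbf V^{-1}\mathbf 1)^{1/2}\big\}.$$

Interconnections that leave $\mathbf B$ well conditioned cost only a constant, even if individual correlations are large.

**Corollary 2 (Well-conditioned interconnection).** *Replace $\mathcal S$ by a single matrix with $\mathbf A=\sigma^2\mathbf I$ and $b\mathbf I\preceq\mathbf B\preceq Cb\mathbf I$. Then Theorem 2 holds with $\psi^2=\sigma^2\Lambda+b/\sqrt k$, and with $C_0$ depending also on $C$.*

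For testing the global null against dense alternatives, the separation rate is determined by the Frobenius norm of the covariance (see Kotekal and Gao, 2021). One might expect a similar spectral formula here for every $\mathbf B$. The next result rules this out in the limiting model $\mathbf A=0$.

Let $K$ be an odd divisor of $G$. Let $\mathbf B_1$ be block diagonal, with $K$ equal blocks of ones. Let $\mathcal T\subset\mathbb R^G$ be the space of trigonometric polynomials of degree at most $(K-1)/2$, evaluated at $G$ equally spaced points. Let $\mathbf B_2$ be $G/K$ times the orthogonal projection on $\mathcal T$. The two matrices have unit diagonals and the same eigenvalues.

**Proposition 2 (The spectrum does not determine the risk).** *Suppose Conditions 1–2 hold with $k=G$. Let $\mathbf A=0$ and $\mathbf B$ be known, and require validity over all $\mathfrak B$ at that covariance. Let $K\to\infty$, $G/K\to\infty$ and $K^{-1}\ll\delta^2\ll K^{-1/2}$. The minimax risk over $\mathcal M(\delta)$ is at least $1-\alpha-o(1)$ for $\mathbf B_1$, and tends to zero for $\mathbf B_2$.*

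## 4 Implications for the Study of Alcohol Intake and Plasma Metabolomics

Yang et al. (2024) found five communities among 170 metabolic biomarkers. Of the 42 high-density lipoprotein biomarkers in these communities, 39 were declared associated with alcohol intake, 36 of them positively. In such data one cannot safely assume that most features of each community are null.

Proposition 1 allows unequal community sizes and limits what any valid reanalysis could guarantee. If $\mathbf B\succ0$, then $\mathbf 1^\top\mathbf V^{-1}\mathbf 1\le\mathbf 1^\top\mathbf B^{-1}\mathbf 1$, which does not involve the sizes or the feature-specific variances. For example, five communities with variance $\tau^2$ and common correlation $\varrho<1$ give $\mathbf 1^\top\mathbf B^{-1}\mathbf 1=5/\{\tau^2(1+4\varrho)\}$.

Adding biomarkers to the same five communities, or measuring them more precisely, therefore cannot make effects of size $o(\tau)$ selectable in this example. Theorem 2 shows that larger gains become possible when signals are spread over many tight, weakly interconnected communities. These conclusions are analytical, and we have not reanalyzed the data.

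## 5 Discussion

The equality of ordinary and generalized least squares understates the value of the community structure. With $k$ weakly interconnected communities, a valid procedure can divide the shared noise variance by a factor of order $\sqrt k$, and no more. Since $\delta^2$ is proportional to $n$, the same factor applies to the part of the required sample size that is due to shared noise.

The results have several limits. The constants of the CCS procedure were chosen for a short proof at $\nu=1$ and are very conservative. We have not evaluated it by simulation. The procedure attaining Theorem 3 is randomized and uses $\delta,\tau,k,s$. It reports a whole list or nothing, so it controls the mean of the FDP but not its spread. Nie and Wu (2023) found a related phenomenon for optimal procedures under independence.

We also rely on Gaussian errors and known communities, which give the independence in (1). Finally, the rate for an arbitrary fixed $\mathbf B$ remains open. Proposition 2 shows that it must involve more than eigenvalues.

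---

# Supplementary Material

## A PROPERTIES OF THE CENTERED STATISTICS

Write $\langle x,y\rangle_w=\sum_gw_gx_gy_g$, with seminorm $\|\cdot\|_w$. Under Condition 2, write $q=q_g$. Stochastic orders refer to arbitrary sequences of problems and parameters, so they are uniform over the classes concerned.

**Lemma 1 (Counting exceedances).** *There are nonnegative random variables $W_g$ with $E\sum_gW_g=\alpha/2$ such that, for all $g$ and $j$,*

$$\#\{r\in\mathcal C_g:\zeta_r\ge t_r(j)\}\le jW_g .$$

*If the communities have equal sizes, then $E\sum_gW_g^2\le1/G$.*

*Proof.* Let $P_r$ be the survival function of $\zeta_r/\hat\sigma_{g(r)}$ evaluated at that variable, so $P_r$ is uniform. If $\zeta_r\ge t_r(j)$, then $P_r\le\{\alpha j/(3R)\}^3$, that is, $1\le j\alpha P_r^{-1/3}/(3R)$. Take

$$W_g=\frac{\alpha}{3R}\sum_{r\in\mathcal C_g}P_r^{-1/3}.$$

The first moment follows from $EP_r^{-1/3}=3/2$. Since $EP_r^{-2/3}=3$, the Cauchy–Schwarz inequality gives $EW_g^2\le\alpha^2L^2/(3R^2)\le G^{-2}$. ∎

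**Lemma 2 (A check from one residual vector).** *Let $h$ and $w\ge0$ be fixed, and let $\theta,\theta'$ be independent $N(0,\mathbf V)$ vectors. Put $U=\|h+\theta\|_w^2-\|\theta'\|_w^2$ and $F^2=\sum_{g,g'}w_gw_{g'}V_{gg'}^2$. For $0<\kappa<1$,*

$$P(|U|<\kappa\|h\|_w^2)\le\kappa\{1+\log(1/\kappa)\},\qquad EU^2\le(\|h\|_w^2+2F)^2 .$$

*Proof.* A normal variable $X$ with mean $a\ne0$ satisfies

$$P(|X|\le x|a|)\le x\qquad(0<x<1).\tag{2}$$

To see this, take $a=1$. For $x\ge1/2$, the interval $[-x,x]$ lies below the mean and has probability at most $1/2$. For $x<1/2$, the density on it is at most $\{(1-x)\sqrt{2\pi e}\}^{-1}<1/2$, whatever the variance.

Assume $\|h\|_w>0$, since otherwise the first claim is trivial. We have

$$U=\langle h+\theta+\theta',\,h+\theta-\theta'\rangle_w ,$$

and $\theta+\theta'$ is independent of $\theta-\theta'$. Given $\theta+\theta'$, the variable $U$ is normal with mean $X=\langle h+\theta+\theta',h\rangle_w$. In turn, $X$ is normal with mean $\|h\|_w^2$. Applying (2) twice gives

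$$P(|U|<\kappa\|h\|_w^2)\le E\min\Big(1,\frac{\kappa\|h\|_w^2}{|X|}\Big)\le\int_0^1\min(1,\kappa/y)\,dy=\kappa\{1+\log(1/\kappa)\}.$$

For the second claim, $F$ is the Frobenius norm of the matrix $(\sqrt{w_gw_{g'}}V_{gg'})$ and so bounds its operator norm. Hence $EU=\|h\|_w^2$ and $\operatorname{var}U\le4F\|h\|_w^2+4F^2$. ∎

**Lemma 3 (Minority signals).** *Suppose Conditions 1–3 hold, all $\sigma_g\le\sigma$, and every community has at most $L/3$ signals.*

*(a) For every $r$, $|h_{g(r)}|\le\zeta_r$ and $|D_r-\mu_r|\le\zeta_r$.*

*(b) We have $\zeta_r=O_P(\sigma)$, and $\max_{|\mathcal K|\ge N/2}|\mathcal K|^{-1}\sum_{r\in\mathcal K}\zeta_r^2=O_P(\sigma^2\Lambda)$.*

*(c) For fixed $a\in(0,1)$ and $i\in\{2,3\}$, $q\{(aN/R)^i\}=O(\sqrt\Lambda)$.*

*Proof.* (a) If $h_g>0$, at least $L/2$ features of $\mathcal C_g$ have $\mu_r+u_r\ge h_g$. At least $L/6$ of them are null, so $\sum_{\mathcal C_g}u_r^2\ge Lh_g^2/6$. The case $h_g<0$ is symmetric. Now use (1).

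(b) We have $E\exp\{u_r^2/(4\sigma_g^2)\}\le\sqrt2$ and $\zeta_r^2\le2u_r^2+12L^{-1}\sum_{\mathcal C_g}u_{r'}^2$. Convexity gives

$$E\exp\{\zeta_r^2/(56\sigma_g^2)\}\le\sqrt2.\tag{3}$$

By Jensen's inequality, the maximum in (b) is at most $56\sigma^2\log\big[(2/N)\sum_r\exp\{\zeta_r^2/(56\sigma^2)\}\big]$. This is $O_P(\sigma^2\Lambda)$ by (3).

(c) There is a constant $C$ with $(aN/R)^i\ge e^{-C\Lambda}$. For $0<v<1/e$, inequality (3), the chi-squared lower tail bound and Condition 3 give

$$P(\zeta_r>y\hat\sigma_g)\le\sqrt2\,e^{-y^2v/56}+(ev)^{\Lambda/2}.$$

With $ev=e^{-2(C+1)}$ and $y^2=56(C+2)\Lambda/v$, each term is at most $e^{-C\Lambda}/2$. ∎

## B PROOFS

### Proof of Theorem 1

Condition on $\mathcal F$, which fixes $\mathcal K$, $w$ and $h$. If screening finds nothing, there is no rejection. Otherwise $U\ne0$ almost surely. By (1) and Lemma 2, $\|h\|_w^2\le|U|/\kappa$ with conditional probability at least $1-\alpha/4$.

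Suppose this event occurs and $j\ge1$ features are rejected. A rejected null satisfies $|u_r|+|h_{g(r)}|\ge t_r(j)+\eta(j)$. Hence either $\zeta_r\ge t_r(j)$ or $|h_{g(r)}|\ge\eta(j)$.

By Lemma 1, at most $j\sum_gW_g$ features are of the first kind. The number in $\mathcal K$ of the second kind is at most $M\|h\|_w^2/\eta(j)^2\le\alpha j/4$. Therefore $\mathrm{FDR}\le\alpha/4+\alpha/2+\alpha/4$. ∎

### Proofs of Theorem 2(ii) and Corollary 1

It suffices to show that the procedure at any fixed level $\alpha$ has $\limsup\mathrm{FNR}\le\alpha$ along every sequence with $\delta/\psi\to\infty$. By Theorem 1, its risk is then at most $3\alpha$ once $\delta/\psi$ exceeds a constant depending on $\alpha$.

Let $j_0=\lceil N/2\rceil$ and $\mathcal G=\{r\in S:\zeta_r+t_r(j_0)\le\delta/2\}$. By Lemma 3, $\zeta_r+t_r(j_0)=O_P(\sigma\sqrt\Lambda)$ uniformly in $r$. Thus $|\mathcal G|/N\to1$ in probability. Every $r\in\mathcal G$ satisfies

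$$|D_r|\ge t_r(j_0)+\delta/2.\tag{4}$$

With probability tending to one, therefore, $|\mathcal G|\ge j_0$, $M\ge j_0$ and $\mathcal G\subseteq\mathcal K$.

By Lemma 3(a), a null in $\mathcal K$ has $\zeta_r\ge t_r(M)$. So $\mathcal K\cap\mathcal C_g$ contains at most $MW_g$ nulls, whenever each community has at most $L/3$ signals. The argument so far used only $\delta^2/(\sigma^2\Lambda)\to\infty$, and it proves Corollary 1.

Now restrict further to the event $\sum_gW_g\le1/2$, which has probability at least $1-\alpha$. On it $M\le N+M/2$, so $M\le2N$. Also $w_g\le2|S\cap\mathcal C_g|/N+W_g$. Since $\sum_g|S\cap\mathcal C_g|^2\le N^2/k$ and $G\ge k$, Lemma 1 gives $\sum_gw_g^2=O_P(1/k)$. For $\Sigma\in\mathcal S$,

$$F^2\le(\tau^2+\sigma^2)^2\sum_gw_g^2+\varrho^2\tau^4,\tag{5}$$

so $F=O_P(\psi^2)$.

Lemma 3 gives $\|h\|_w^2=O_P(\sigma^2\Lambda)$. Lemma 2, applied conditionally on $\mathcal F$, then gives $U=O_P(\psi^2)$. Hence $\eta(j_0)^2\le16|U|/(\alpha\kappa)=o_P(\delta^2)$. By (4), all of $\mathcal G$ is rejected with probability at least $1-\alpha-o(1)$. ∎

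### Proofs of Proposition 1 and Theorem 2(i)

Each argument fixes one $\Sigma$ and uses validity only at that $\Sigma$. For each $\mu$, choose the other coefficients so that the projection of the data on the other $p-1$ columns of $\mathbf X$ has mean zero. The data then consist of $Z$ and independent noise whose law does not depend on $\mu$.

For a support $S$ of size $N$, put

$$\varphi=\frac{|\mathcal R\cap S|}{\max(|\mathcal R|,N)}\in[0,1].$$

This equals $1-\mathrm{FNP}$ if $|\mathcal R|\le N$, and $1-\mathrm{FDP}$ otherwise. Consequently

$$\mathrm{FDR}+\mathrm{FNR}\ge1-E\varphi.\tag{6}$$

***A common shift.*** Let $\mu$ be as in Proposition 1, with support $S$. Under $\mu-\delta\mathbf 1$ all features in $S$ are null, so $\varphi\le\mathrm{FDP}$ and $E\varphi\le\alpha$. The two laws differ only in their community averages, and their Mahalanobis distance is $\delta(\mathbf 1^\top\mathbf V^{-1}\mathbf 1)^{1/2}$. The Neyman–Pearson lemma and (6) prove Proposition 1.

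For Theorem 2(i), it suffices to show $\liminf\mathfrak R_\alpha(\delta)\ge1-\alpha$ along every sequence with $\delta/\psi\to0$. Passing to a subsequence, we may assume that $\delta^2$ is negligible compared with one particular term of $\psi^2$. We take $\mathbf A=\sigma^2\mathbf I$ in all three cases.

***Case 1: $\delta^2=o(\varrho\tau^2)$.*** Take $\mathbf B=\varrho\tau^2\mathbf 1\mathbf 1^\top$. Then $\mathbf 1^\top\mathbf V^{-1}\mathbf 1\le(\varrho\tau^2)^{-1}$, and Proposition 1 applies.

***Case 2: $\delta^2=o(\tau^2/\sqrt k)$.*** Take $\mathbf B=\tau^2\mathbf I$ and put $\bar\tau^2=\tau^2+\sigma^2/L$. Let $\mu^0$ equal $\delta$ on a set $S$ with $s$ features in each of the first $k$ communities, and zero elsewhere. Let $P$ be the law of the data under $\mu^0$.

Fix $f\in(\alpha,1)$. Draw independent shifts $\chi_1,\dots,\chi_k$ with

$$\Pr(\chi_g=-\delta)=f,\qquad \Pr\{\chi_g=\delta f/(1-f)\}=1-f .$$

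They have mean zero and variance $\delta^2f/(1-f)$. Add $\chi_g$ to every entry of $\mu^0$ in $\mathcal C_g$, and let $Q$ be the resulting mixture law. Only the community averages of $Z-\mu^0$ are affected. Given $\chi$, the first $k$ of them are independent $N(\chi_g,\bar\tau^2)$ variables.

Put $v_g=|\mathcal R\cap S\cap\mathcal C_g|/\max(|\mathcal R|,N)$, so that $v_g\le1/k$ and $\sum_gv_g=\varphi$. Under the shifted mean, $\mathrm{FDP}\ge\sum_gv_g1\{\chi_g=-\delta\}$. Let $\pi_g$ be the posterior probability that $\chi_g=-\delta$. Validity gives

$$\alpha\ge E_Q\sum_{g\le k}v_g\pi_g\ge fE_Q\varphi-E_Q|\pi_1-f| .$$

The last term is $2f(1-f)$ times the total variation distance between the two normal components. That distance is at most $\delta/\{(1-f)\bar\tau\sqrt{2\pi}\}$. Hence

$$E_Q\varphi\le(\alpha+\delta/\tau)/f.\tag{7}$$

Let $\chi_1'$ be an independent copy of $\chi_1$. The product $\chi_1\chi_1'$ has mean zero and absolute value at most $\delta^2/(1-f)^2$. By Hoeffding's lemma,

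$$E_P\Big(\frac{dQ}{dP}\Big)^2=\big\{E\exp(\chi_1\chi_1'/\bar\tau^2)\big\}^k\le\exp\Big\{\frac{k\delta^4}{2(1-f)^4\tau^4}\Big\}\to1 .$$

Thus $E_P\varphi-E_Q\varphi\to0$, and (7) gives $\limsup E_P\varphi\le\alpha/f$. Let $f\uparrow1$ and use (6).

***Case 3: $\delta^2=o(\sigma^2\Lambda)$.*** Take $\mathbf B=0$. Choose $N$ disjoint cells of a common size $n_*\ge\max\{3,R/(4N)\}$, such that each community meets at most $s$ cells. If $N\le G$, use unions of $\lfloor G/N\rfloor$ communities. Otherwise, cut $\lceil N/G\rceil\le s$ cells of size $\lfloor L/\lceil N/G\rceil\rfloor$ from each community, and keep $N$ of them.

Give mean $\delta$ to one uniformly chosen feature in each cell, independently, and mean zero to all others. Let $\pi_r$ be the posterior probability that $r\in S$, and put $v_r=1\{r\in\mathcal R\}/\max(|\mathcal R|,N)$. Averaging over this prior,

$$E\varphi=E\sum_rv_r\pi_r\le E\sum_rv_r(1-\pi_r)+\frac1NE\sum_r\pi_r1\{\pi_r>\tfrac12\}\le\alpha+P(\pi_{r_*}>\tfrac12),$$

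where $r_*$ is the signal in the first cell.

Put $a=\delta/\sigma$. With independent standard normal $X_i$, the last event is $e^{aX_1+a^2}>\sum_{i=2}^{n_*}e^{aX_i}$. Let $\bar X$ be the average of $X_2,\dots,X_{n_*}$. By the arithmetic–geometric mean inequality, the event implies

$$a(X_1-\bar X)+a^2>\log(n_*-1)\ge\Lambda/6 .$$

The last step uses $(n_*-1)^6\ge4en_*$ for $n_*\ge3$. Since $a^2=o(\Lambda)$, $\Lambda\ge1$ and $\operatorname{var}(X_1-\bar X)\le2$, the probability tends to zero. Inequality (6) completes the proof. ∎

### Proof of Theorem 3

***Lower bound.*** Use $P$ and $Q$ from Case 2, and put $\Delta=cf/(1-f)$. Let $X_g$ be the $g$th community average of $Z-\mu^0$, divided by $\bar\tau$. Under $P$ these are independent standard normal variables, and $\bar\tau/\tau\to1$. We have $dQ/dP=\prod_{g\le k}\lambda_g$, where the Hermite expansion gives

$$\lambda_g=\sum_{j\ge0}\frac{E\chi_1^j}{\bar\tau^j\,j!}\mathrm{He}_j(X_g)=1+\frac{\Delta+o(1)}{\sqrt{2k}}(X_g^2-1)+\mathrm{rem}_g .$$

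The remainders are independent and centered, with variance $O(\delta^6/\tau^6)=O(k^{-3/2})$. Hence $\sum_g(\lambda_g-1)\Rightarrow N(0,\Delta^2)$, while $\sum_g(\lambda_g-1)^2\to\Delta^2$ and $\max_g|\lambda_g-1|\to0$ in probability. It follows that $\log(dQ/dP)\Rightarrow N(-\Delta^2/2,\Delta^2)$ under $P$.

For every $y>0$,

$$E_P\varphi\le yE_Q\varphi+E_P(1-y\,dQ/dP)_+ .$$

Take limits using (7), and minimize over $y$. This gives the Neyman–Pearson bound for a normal shift of size $\Delta$:

$$\limsup E_P\varphi\le\Phi\{\Phi^{-1}(\alpha/f)+\Delta\}.$$

Minimizing over $f$ and using (6) proves the lower bound.

***The attaining procedure.*** Choose units so that $\tau^2/\sqrt k=1$. Then $\delta^2=c\sqrt2$, $\sigma^2\Lambda\to0$ and $\varrho\tau^2\to0$. Fix $t<t_\alpha(c)$. By Lemma 3(c), we can choose $\epsilon\to0$ so slowly that, with $x=(\epsilon N/R)^2$,

$$\sigma\{1+q(x)\}/\epsilon\to0.\tag{8}$$

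Redefine the screening set as

$$\mathcal K=\{r:|D_r|\ge(1-\epsilon)\delta,\ \ \hat\sigma_{g(r)}q(x)\le\epsilon\delta\},$$

with $M=|\mathcal K|$ and weights $w_g$ as before. Reject nothing if $M<N/2$.

Otherwise, define $\Gamma:\mathbb R^G\to\mathbb R^{\mathcal K}$ by $(\Gamma y)_r=-\operatorname{sign}(D_r)\,y_{g(r)}/\sqrt M$. Put $a=\Gamma h$, $\mathbf H=\Gamma\mathbf V\Gamma^\top$ and $\iota=\mathbf 1/\sqrt M$. Given $\mathcal F$, we have $\Gamma m=a+\xi_0$, where $\xi_0=\Gamma\theta$ and the vectors $\xi_j=\Gamma\theta^{(j)}$ are independent $N(0,\mathbf H)$. Since $\Gamma^\top\Gamma=\operatorname{diag}(w)$, the nonzero eigenvalues of $\mathbf H$ are those of $(\sqrt{w_gw_{g'}}V_{gg'})$. In particular, $\operatorname{tr}\mathbf H^2=F^2$.

Form $\lfloor\nu/3\rfloor$ disjoint triples $(\xi,\xi',\xi'')$ from $\xi_1,\dots,\xi_\nu$. Let $T_1,T_2,T_3$ be the respective averages of

$$\|\xi\|^2,\qquad\langle\xi,\xi'\rangle^2,\qquad\langle\xi,\xi'\rangle\langle\xi',\xi''\rangle\langle\xi'',\xi\rangle .$$

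These have conditional means $\operatorname{tr}\mathbf H^i$, $i=1,2,3$. Moreover, $\operatorname{var}\|\xi\|^2=2F^2$ and $E\langle\xi,\xi'\rangle^6=15E(\xi^\top\mathbf H\xi)^3\le225F^6$. By Hölder's inequality,

$$T_i=\operatorname{tr}\mathbf H^i+O_P(F^i/\sqrt\nu),\qquad i=1,2,3.\tag{9}$$

Let $X$ be an independent standard normal variable, and put

$$T=\frac{\|\Gamma m\|^2-T_1}{\sqrt2}+(1-T_2)_+^{1/2}X .$$

For a sequence $\epsilon'\to0$ chosen below, reject all of $\mathcal K$ on the event

$$\mathcal E=\{T_2\le1+\epsilon',\ \ T_3\le\epsilon',\ \ \langle\Gamma m,\iota\rangle\le\epsilon',\ \ T\le t\},$$

and reject nothing otherwise.

We use the following fact twice. Along any deterministic sequence $(a,\mathbf H)$ with $\limsup F\le1$ and $\|\mathbf H\|_{\rm op}\to0$,

$$T=\|a\|^2/\sqrt2+o_P(\|a\|)+T_0,\qquad T_0\Rightarrow N(0,1).\tag{10}$$

To prove it, pass to a subsequence with $F\to F_\infty$. The cumulants of $\|\xi_0\|^2$ beyond the second tend to zero, so $(\|\xi_0\|^2-\operatorname{tr}\mathbf H)/\sqrt2\Rightarrow N(0,F_\infty^2)$. By (9), $T_1-\operatorname{tr}\mathbf H\to0$ in probability, and the term in $X$ supplies the remaining variance $1-F_\infty^2$. Finally, $\operatorname{var}\langle a,\xi_0\rangle\le\|\mathbf H\|_{\rm op}\|a\|^2$.

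***Validity.*** Let $\mu$ and $\Sigma$ be arbitrary. The expected number of features with $\zeta_r>\hat\sigma_{g(r)}q(x)$ is $Rx\le\epsilon^2N$. Any other null in $\mathcal K$ has $|u_r|\le\epsilon\delta$, and (1) then gives $\sqrt M\,a_r\ge(1-2\epsilon)\delta$. Let $f$ be the fraction of $\mathcal K$ satisfying this last inequality. Then

$$\mathrm{FDR}\le2\epsilon^2+\sup_{M,a,\mathbf H}f\,P(\mathcal E\mid M,a,\mathbf H).\tag{11}$$

Put $\alpha'=\max_{0\le f\le1}f\,\Phi\{t-cf/(1-f)\}$, where the function is taken to be zero at $f=1$. It is continuous, and it is below $\alpha$ at every point because $t<t_\alpha(c)$. Thus $\alpha'<\alpha$. We claim that the supremum in (11) has upper limit at most $\alpha'$.

It is enough to consider sequences $(M,a,\mathbf H)$ along which $f\to f_0>0$ and $P(\mathcal E)$ stays away from zero. By (9), the first inequality in $\mathcal E$ forces $\limsup F\le1$. The second then forces $\operatorname{tr}\mathbf H^3\to0$, so $\|\mathbf H\|_{\rm op}\to0$. The third then forces $\limsup\langle a,\iota\rangle\le0$.

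For $r$ uniform on $\mathcal K$, the variable $\sqrt M\,a_r$ has mean $\langle a,\iota\rangle$ and variance at most $\|a\|^2$. Cantelli's inequality gives, eventually,

$$f\le\frac{\|a\|^2}{\|a\|^2+\{(1-2\epsilon)\delta-\langle a,\iota\rangle\}^2}.$$

Hence $\liminf\|a\|^2/\sqrt2\ge cf_0/(1-f_0)$, which is infinite if $f_0=1$. By (10), $\limsup fP(\mathcal E)\le\alpha'$, proving the claim. The procedure is therefore exactly $\alpha$-valid from some point of the sequence onward.

***Power.*** Let $\mu\in\mathcal M(\delta)$ and $\Sigma\in\mathcal S$. By (8) and Lemma 3, each signal belongs to $\mathcal K$ with probability tending to one, uniformly. Once $\epsilon<1/2$, a null in $\mathcal K$ has $\zeta_r\ge|D_r|>\hat\sigma_{g(r)}q(x)$. So each null belongs to $\mathcal K$ with probability at most $x$. If $n_g$ counts the nulls in $\mathcal K\cap\mathcal C_g$, then

$$E\sum_gn_g\le\epsilon^2N,\qquad E\sum_gn_g^2\le GL^2x\le\epsilon^2N^2/k .$$

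Thus $M/N\to1$, and the FDP and FNP of $\mathcal K$ tend to zero, in probability. These bounds also give

$$\sum_gw_g^2\le\frac{1+o_P(1)}k,\qquad\max_gw_g=o_P(k^{-1/2}).$$

By (5), $F\le1+o_P(1)$. Separating diagonal from off-diagonal entries gives

$$\|\mathbf H\|_{\rm op}\le(\tau^2+\sigma^2)\max_gw_g+\varrho\tau^2=o_P(1).$$

By Lemma 3, $\|a\|^2=\|h\|_w^2=O_P(\sigma^2\Lambda)=o_P(1)$.

Consequently $(T_2-1)_+$, $T_3$ and $\langle\Gamma m,\iota\rangle$ tend to zero in probability, uniformly over the class. Choose $\epsilon'\to0$ slowly enough that the first three inequalities in $\mathcal E$ hold with probability tending to one uniformly. By (10), $P(\mathcal E)\to\Phi(t)$, so the maximal risk tends to $1-\Phi(t)$. Let $t\uparrow t_\alpha(c)$. ∎

### Proof of Corollary 2

For the upper bound, replace (5) by

$$F^2\le\Big(\max_g\sum_{g'}V_{gg'}^2\Big)\sum_gw_g^2\le(Cb+\sigma^2)^2\sum_gw_g^2 .$$

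For the lower bound, let $\mathbf B'$ be $0$ or $b\mathbf I$. Adding independent community effects with covariance $\mathbf B-\mathbf B'$ to each observation turns the model with $\mathbf B'$ into the model with $\mathbf B$. A procedure valid at $\mathbf B$ thus yields one valid at $\mathbf B'$ with the same risk. Cases 2 and 3 apply. ∎

### Proof of Proposition 2

For $\mathbf B_1$, merge the communities in each block. This gives $K$ independent communities, and Case 2 applies with $k=K$ and $\tau=1$. That argument does not require $\sigma>0$.

For $\mathbf B_2$, we have $u=0$, so $h$ and $D$ are deterministic. Reject nothing unless $D\in\mathcal M(\delta)$ and $m\in\mathcal T$. Since $\theta\in\mathcal T$ almost surely, the second requirement means $h\in\mathcal T$.

Let $\mathcal K$ be the support of $D$. For $y\in\mathcal T$, put $\mathcal K(y)=\{r\in\mathcal K:y_{g(r)}=-D_r\}$. By (1), the nulls in $\mathcal K$ are exactly $\mathcal K(h)$. Let

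$$\mathcal L=\{y\in\mathcal T:|\mathcal K(y)|\ge\alpha N\}.$$

We bound this list by a counting argument familiar from list decoding. Distinct elements of $\mathcal T$ agree at fewer than $K$ points, so $|\mathcal K(y)\cap\mathcal K(y')|\le Ks=o(N)$. If $\mathcal L$ had $\lceil2/\alpha\rceil$ elements, their sets would cover at least $2N-o(N)$ features of $\mathcal K$, which is impossible. Hence $|\mathcal L|<\lceil2/\alpha\rceil$ eventually.

Reject $\mathcal K$ if $\langle m,y\rangle<\|y\|^2/2$ for every $y\in\mathcal L$, and reject nothing otherwise. Each such $y$ has $\|y\|^2\ge\alpha G\delta^2$, and $\langle\theta,y\rangle\sim N(0,G\|y\|^2/K)$. When $h=0$ or $h=y$, the comparison for $y$ therefore errs with probability at most $\Phi(-\delta\sqrt{\alpha K}/2)\to0$.

If $h\in\mathcal L$, the probability of any rejection tends to zero uniformly. If $h\notin\mathcal L$, then $\mathrm{FDP}\le\alpha$. The procedure is thus eventually valid. For $\mu\in\mathcal M(\delta)$ we have $h=0$ and $\mathcal K=S$, and $S$ is rejected with probability tending to one. ∎
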